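# Optimal Generalization Rates for Client-Level DP-FL: A Hierarchical Capacity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Client-level differentially private federated learning (DP-FL) has two generalization errors: one for unseen clients, and one for unseen samples of the training clients. Anonymous (2027) bounded both through replacement stability. We improve those bounds and show that uniform replacement stability cannot give the optimal rates. Our analysis depends on one quantity $J$, the Gaussian capacity of the aggregation step, summed over rounds and divided by the number of clients. Suppose that a fraction $q\le 1/2$ of the clients participates in each round and each reads at most $k$ of its $n$ samples. For noise multiplier $\sigma\ge1$, the two errors are $O(\sqrt{qJ})$ and $O(\sqrt{kqJ}/n)$, for every bounded loss and every local solver. At small noise, further terms appear because clients and individual samples become identifiable. Lower bounds show that these terms are needed. For $\sigma\ge1$ we determine both worst-case errors of private federated averaging, up to constants in high dimension and up to a logarithmic factor in every dimension.

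## 1 Introduction

In client-level DP-FL, a server samples clients, clips their model updates, and releases a noisy average (Geyer et al., 2017; McMahan et al., 2018). The trained model can overfit at two levels (Yuan et al., 2022). It can fit the training clients better than new clients, and it can fit their stored samples better than their new samples.

Anonymous (2027) bounded these errors by measuring the effect of replacing one client or one sample. Their total variation (TV) theorem is linear in the participation ratio $q$ and in the number of rounds $T$. Their KL theorem has square-root dependence on both.

Replacement stability allows each sample to determine its client's whole update, and treats each client as hidden only by the injected noise. These worst cases cannot hold for all samples and clients at once. The samples of a client share one clipped update, and the selected clients share one noisy sum.

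We quantify this sharing. Having fixed the data, we ask how much a round reveals about *which clients and samples were selected*. This information obeys a common budget, and it controls both errors. Table 1 summarizes the resulting rates.

| | Earlier TV bound | Earlier KL bound | This paper | This paper, updates of rank $r$ |
|---|---|---|---|---|
| Unseen-client | $\frac{qT}{\sigma}$ | $\frac{\sqrt{qT}}{\sigma}$ | $\frac{q\sqrt T}{\sigma}$ | $\frac{\sqrt{mTr}}{M}$ |
| Within-client | $\frac{qkT}{\sigma n}$ | $\frac1\sigma\sqrt{\frac{qkT}{n}}$ | $\frac{q\sqrt{kT}}{\sigma n}$ | $\frac{\sqrt{mkTr}}{Mn}$ |

*Table 1: Rates obtained from clipping, for losses in $[0,1]$, $\sigma\ge1$, $q=m/M\le1/2$, and $k=\tau b\le n$ sample reads per round. The last column omits a logarithm.*

Our contributions are:

- We prove a capacity bound at both levels without smoothness (Theorem 1). Its within-client rate is smaller by $\sqrt k$ than the worst-case stability parameter itself (Proposition 1).
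- We prove a second capacity bound whose constants do not depend on the noise level (Theorem 2). It separates the costs of hidden clients, identified clients, and identified samples.
- Under the assumptions of Anonymous (2027), we obtain explicit bounds that imply both of their theorems up to absolute constants, for every $\sigma>0$. They also improve the dependence on local steps and vanish at the client level for identically distributed clients (Theorem 3).
- We prove matching lower bounds for large and small noise (Theorem 4 and Corollary 2).

## 2 Related Work

**Generalization in Federated Learning.** Barnes et al. (2022) bound federated generalization by per-client mutual information. Wang et al. (2025) treat both levels through conditional mutual information. Filatrella et al. (2026) extend that framework to deeper hierarchies and Wasserstein distances. Their privacy result concerns one round with pure DP at each level. The closest work is Anonymous (2027), whose model and assumptions we adopt.

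**Generalization of Noisy and Subsampled Algorithms.** The scaling $q\sqrt T$ is known from privacy accounting (Abadi et al., 2016; Wang et al., 2019) and from stability analyses of Langevin dynamics (Mou et al., 2018; Li et al., 2020; Banerjee et al., 2022). We do not claim that scaling alone as new. Pensia et al. (2018) use Gaussian channel capacity to bound generalization, and Dong et al. (2023) use the log-determinant of the gradient covariance. Such arguments give bounds of the form $\sqrt J$, with the covariance also taken over the data, and lack our factor $\sqrt q$. Lampert et al. (2026) bound the max-information of centralized DP-SGD.

Our reference laws follow the leave-one-out method of Feldman & Steinke (2018). Blanc (2023) showed that subsampling alone limits adaptive overfitting, with an information bound linear in the size of the output alphabet. That bound does not apply to Gaussian outputs. Leemann et al. (2023) study masking by other batch members in membership inference, using asymptotic composition. Our bounds combine capacity with amplification at both sampling levels, for any finite adaptive run.

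## 3 Problem Formulation

**FL Setup.** There are $M\ge2$ clients with distributions $\mathcal P_i$ drawn independently from $\Pi$. Client $i$ holds $\mathcal D_i=(z_{i,v})_{v\le n_i}\sim\mathcal P_i^{n_i}$. Let $n=\min_i n_i\ge2$.

**Loss and Risk Functions.** For a loss $\phi$, let $\Phi_i(\theta)=\mathbb E_{z\sim\mathcal P_i}\phi(\theta;z)$, and let $\hat\Phi_i$ be the average loss on $\mathcal D_i$. Their averages over clients are $\Phi_{\rm part}$ and $\hat\Phi$. The mean of $\Phi_i$ under $\Pi$ is $\Phi_\Pi$.

**Generalization Error.** For the output $\theta$, set
$$\mathrm{Gen_c}=\mathbb E[\Phi_\Pi(\theta)-\Phi_{\rm part}(\theta)],\qquad \mathrm{Gen_s}=\mathbb E[\Phi_{\rm part}(\theta)-\hat\Phi(\theta)].$$

**Client-Level DP-FL.** Fix $\theta^0\in\mathbb R^d$. In round $t=0,\dots,T-1$, the server draws a uniform set $S_t$ of $m$ clients. Each client draws $\tau$ independent uniform mini-batches of size $b\le n$ and computes an update $\Delta_i^t$. Let $\bar\Delta_i^t$ be its projection onto the ball of radius $C$. The server releases
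$$\theta^{t+1}=\theta^t+\frac1m\sum_{i\in S_t}\bar\Delta_i^t+\xi^t,\qquad \xi^t\sim\mathcal N\Big(0,\frac{\sigma^2C^2}{m^2}I_d\Big).$$
Updates of unselected clients are defined only for the analysis.

In **DP-FedAvg**, which is Algorithm 1 of Anonymous (2027), the update is the displacement of $\tau$ SGD steps of size $\eta_t$ from $\theta^t$, and the output is $\theta^T$. In a general **protocol**, the update is any function of the released models, the samples in the client's current mini-batches, and fresh private randomness. The output is then any function of the transcript $(\theta^0,\dots,\theta^T)$.

Throughout,
$$q=m/M,\qquad k=\min\{\tau b,n\},\qquad c_\sigma=16e^{8/\sigma^2}.$$
The symbols $\lesssim$ and $\gtrsim$ hide only absolute constants.

## 4 Capacity-Based Generalization Analysis

We use the following assumptions, for almost every dataset.

**Assumption 1.** Each $\phi(\cdot;z)$ is $\beta$-smooth.

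**Assumption 2.** For all $i,\theta$, we have $n_i^{-1}\sum_v\|\nabla\phi(\theta;z_{i,v})-\nabla\hat\Phi_i(\theta)\|^2\le\varsigma^2$.

**Assumption 3.** For all $i,\theta$, we have $\|\nabla\hat\Phi_i(\theta)-\nabla\hat\Phi(\theta)\|\le G$.

**Assumption 4.** The loss takes values in $[0,B]$.

Let $H$ be the least constant such that, for each fixed $\theta$, the variable $\Phi_1(\theta)-\Phi_\Pi(\theta)$ is sub-Gaussian with variance proxy $H^2$. Hoeffding's lemma gives $H\le B/2$. If all clients have the same distribution, then $H=0$.

**Definition 1 (Reference Laws).** Let $P$ be the law of the transcript given the data. A client reference $Q^u$ is a transcript law determined without $\mathcal D_u$. A sample reference $Q^{uv}$ is one determined without $z_{u,v}$. Write $K_u=\mathbb E\,\mathrm{KL}(P\|Q^u)$ and $K_{uv}=\mathbb E\,\mathrm{KL}(P\|Q^{uv})$.

We abbreviate $M^{-1}\sum_u$ by $\operatorname{avg}_u$, and $M^{-1}\sum_u n_u^{-1}\sum_v$ by $\operatorname{avg}_{uv}$.

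**Lemma 1 (Generalization from Reference Laws).** *Under Assumption 4,*
$$|\mathrm{Gen_c}|\le\min\Big\{H\operatorname{avg}_u\sqrt{2K_u},\ 2B\operatorname{avg}_u\mathbb E\,\mathrm{TV}(P,Q^u)\Big\},$$
$$|\mathrm{Gen_s}|\le B\min\Big\{\operatorname{avg}_u\sqrt{\tfrac{K_u}{2n}},\ \operatorname{avg}_{uv}\sqrt{\tfrac{K_{uv}}2},\ 2\operatorname{avg}_{uv}\mathbb E\,\mathrm{TV}(P,Q^{uv})\Big\}.$$

This is a standard change of measure; see Appendix A.

**Definition 2 (Capacity per Client).** Given the data and $\theta^0,\dots,\theta^t$, let $\Sigma_t$ be the covariance matrix of the clipped update of a uniformly random client, including its local randomness. Set
$$\ell_t=\log\det\Big(I+\frac{m\Sigma_t}{\sigma^2C^2}\Big),\qquad J=\frac1M\sum_{t<T}\mathbb E\,\ell_t .$$

Since $\operatorname{tr}\Sigma_t\le C^2$, concavity of the logarithm gives
$$\ell_t\le\frac{m\operatorname{tr}\Sigma_t}{\sigma^2C^2}\le\frac m{\sigma^2},\qquad \ell_t\le r\log\Big(1+\frac m{r\sigma^2}\Big)\ \text{ if }\operatorname{rank}\Sigma_t\le r.\tag{1}$$
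The range of $\Sigma_t$ may depend on the data and change between rounds.

**Theorem 1 (KL-Based Capacity Bound).** *Under Assumption 4, every protocol with $q\le1/2$ satisfies*
$$|\mathrm{Gen_c}|\le H\sqrt{2c_\sigma qJ},\qquad |\mathrm{Gen_s}|\le B\frac{\sqrt k}{n}\sqrt{c_\sigma qJ}.$$
*If $\tau b\le n/2$, the second bound holds for all $q$.*

The proof is in Appendix B.

**Theorem 2 (TV-Based Capacity Bound).** *Under Assumption 4, for every $\sigma>0$, every protocol with $q\le1/2$ satisfies*
$$|\mathrm{Gen_c}|\lesssim B\big(\sqrt{qJ}+J\big).$$
*If also $\tau b\le n/2$, then*
$$|\mathrm{Gen_s}|\lesssim B\Big(\frac{\sqrt{kqJ}}n+\frac{\sqrt k}n\min\{J,\sqrt J\}+\frac Jn\Big).$$

The proof is in Appendix C.

**Remark 1 (The three terms).** The first within-client term comes from rounds whose output leaves the client's participation hidden. The second comes from rounds that identify the client but not the samples it read. The third comes from rounds that identify a sample. Theorem 1 shows that the last two terms can be dropped when $\sigma$ is bounded below.

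To state explicit bounds, put $\lambda_t=\eta_t\tau(1+\eta_t\beta)^{\tau-1}$ and $\lambda=(\lambda_t)_{t<T}$. Define
$$A_j(g)=\min\Big\{T^{1/j},\frac{g\|\lambda\|_j}{C}\Big\},\qquad \Psi(p,g)=\frac1\sigma\min\Big\{\sqrt{c_\sigma}\,pA_2(g),\ \sqrt p\,A_2(g),\ pA_1(g)\Big\}.$$

**Theorem 3 (Explicit Bounds for DP-FedAvg).** *Under Assumptions 1–4, for all $\sigma>0$, all $m\le M$ and all step sizes,*
$$|\mathrm{Gen_c}|\lesssim H\,\Psi\Big(q,\ G+\frac{\varsigma}{\sqrt{\tau b}}\Big),\qquad |\mathrm{Gen_s}|\lesssim\frac B{\sqrt k}\,\Psi\Big(\frac{qk}n,\ \frac\varsigma{\sqrt k}\Big).$$

The proof is in Appendix D.

**Remark 2 (Comparison with the stability bounds).** Theorems 1 and 2 of Anonymous (2027) consist of the third and second entries of $\Psi$, with prefactor $B$ and the larger weights $\eta_t\tau e^{\eta_t\beta\tau}$. Their arguments $(p,g)$ are
$$\Big(q,\ \varsigma+\frac{MG}{M-1}\Big)\ \text{ for }\mathrm{Gen_c},\qquad \Big(\frac{q\tau b}n,\ \frac{\sqrt{2\beta B}}b\Big)\ \text{ for }\mathrm{Gen_s}.$$
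Their Lemma 2 bounds all gradients by $\sqrt{2\beta B}$, so we may take $\varsigma\le\sqrt{2\beta B}$. Theorem 3 therefore implies both results up to constants. At every noise level, it improves the within-client bounds by a factor of order at least $\sqrt k$ in the branch $T^{1/j}$. In the other branch it gains at least $\tau$ over their TV bound and $\sqrt{\tau k/b}$ over their KL bound.

**Remark 3 (Learning-rate decay).** If $\sigma\ge1$ and $\sum_t\eta_t^2<\infty$, the two errors are $O(q)$ and $O(q/n)$ uniformly in $T$, with the other parameters fixed. Under this step-size condition the earlier bounds give $O(\sqrt q)$ and $O(\sqrt{q/n})$.

**Corollary 1 (Privacy Calibration).** *In Theorem 1, suppose that $\sigma=\kappa q\sqrt{T\log(1/\delta)}/\epsilon\ge1$. Then*
$$|\mathrm{Gen_c}|+|\mathrm{Gen_s}|\lesssim\Big(H+\frac{B\sqrt k}n\Big)\frac{\epsilon}{\kappa\sqrt{\log(1/\delta)}}.$$

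This follows from $J\le qT/\sigma^2$. The corresponding bound of Anonymous (2027) carries an additional factor $\sqrt T$ or $\sqrt{M/m}$.

## 5 Lower Bounds

In this section $n_i=n$, $\eta_t=\eta>0$ and $\theta^0=0$. Define
$$R(n,k)=\min\Big\{1,\ \frac{q\sqrt{kT}}{\sigma n},\ \frac{\sqrt{d\min\{Mn,\,mkT\}}}{Mn}\Big\}.$$

**Theorem 4 (Lower Bounds).** *Each statement below holds for a suitable $\Pi$. In (i)–(iii), assume $\sigma\ge1$.*

*(i) For every $d$ and $B$, there is a loss in $[0,B]$, satisfying Assumptions 1–3 with some finite constants, for which DP-FedAvg has $\mathrm{Gen_s}\gtrsim B\,R(n,k)$.*

*(ii) Let $\eta\beta\tau\le1$ and $0<g\le\min\{\beta\sigma C\sqrt T/m,\ C\sqrt{k/8}/(\eta\tau)\}$. For some $d$ and $B$, there is a $\beta$-smooth, $g$-Lipschitz loss in $[0,B]$ for which DP-FedAvg has*
$$\mathrm{Gen_s}\gtrsim B\min\Big\{1,\frac{q\sqrt T\,\eta\tau g}{\sigma Cn}\Big\}.$$

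*(iii) For every $d$, some protocol and loss in $[0,B]$ have*
$$\mathrm{Gen_s}\gtrsim B\min\Big\{1,\frac{\sqrt k}n\sqrt{\frac{qT\min\{d,m/\sigma^2\}}M}\Big\}.$$

*Statements (i)–(iii) also hold for $\mathrm{Gen_c}$, with $n$ and $k$ replaced by $1$.*

*(iv) Let $qT\ge1$, $16\log(4T)\le\sigma^{-2}\le k$ and $J_0=qT/\sigma^2$. For some $d$, some protocol and loss in $[0,B]$ have*
$$\mathrm{Gen_s}\gtrsim B\min\Big\{1,\frac{\sqrt{kJ_0}}n+\frac{J_0}{n\log(4T)}\Big\}.$$

Part (ii) matches Theorem 3 up to constants, since $\varsigma=g$ and $G=2g$ are admissible. Parts (iii) and (iv) match Theorems 1 and 2 up to logarithms.

Part (iv) also shows that $c_\sigma$ must be exponential in $\sigma^{-2}$. Take $q=1/2$, $n=T$ large, $\sigma^{-2}=16\log(4T)$ and $k=\lceil\sigma^{-2}\rceil$. The error is then of order $B$, while $\sqrt{kqJ_0}/n$ is of order $(\log T)/\sqrt T$.

**Corollary 2 (Worst-Case Rates).** *Let $\sigma\ge1$ and $q\le1/2$. Over all meta-distributions and smooth losses in $[0,B]$, DP-FedAvg satisfies*
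$$B\,R(n,k)\lesssim\sup\mathrm{Gen_s}\lesssim B\,R(n,k)\sqrt{\log(2mT)}.$$
*The same holds for $\mathrm{Gen_c}$ with $R(1,1)$. If $d\ge Mn$, the logarithm can be removed from both statements.*

Let $\Gamma_{\rm s}$ and $\Gamma_{\rm c}$ be the stability parameters of Anonymous (2027), taken uniformly over datasets. They are the largest changes in expected loss at a test point when one sample or one client is replaced.

**Proposition 1 (Limit of Replacement Stability).** *Let $\sigma\ge1$ and $d=1$. For some smooth loss in $[0,B]$, DP-FedAvg has*
$$\Gamma_{\rm s}\gtrsim B\min\Big\{1,\frac{qk\sqrt T}{\sigma n}\Big\},\qquad\Gamma_{\rm c}\gtrsim B\min\Big\{1,\frac{q\sqrt T}\sigma\Big\}.$$

Thus no sharper estimate of these parameters can give either the $\sqrt k$ gain or the dimension dependence of Theorem 1. Appendix E proves the results of this section.

## 6 Conclusion

The clients and samples in a round share the capacity of one Gaussian channel. Accounting for this at both sampling levels improves the TV and KL stability bounds and gives the worst-case rates of DP-FedAvg for $\sigma\ge1$.

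Some gaps remain. The constant $c_\sigma$ is large near $\sigma=1$, so Theorem 1 is mainly a statement about rates. The exact rate for $1\ll\sigma^{-2}\ll\log T$ is open. Our lower bounds use constant step sizes, prescribe $\beta$ only in the range of Theorem 4(ii), and use the full transcript in parts (iii) and (iv).

## A Proof of Lemma 1

Suppose that $f$ is centered and sub-Gaussian with variance proxy $v$ under a law $\mu'$. The Donsker–Varadhan formula gives, as in Xu & Raginsky (2017),
$$|\mathbb E_\mu f|\le\sqrt{2v\,\mathrm{KL}(\mu\|\mu')}.\tag{2}$$
If $|f|\le B$, then also $|\mathbb E_\mu f|\le2B\,\mathrm{TV}(\mu,\mu')$.

Let $\mu$ be the joint law of the client distributions, data and transcript. Obtain $\mu'$ by drawing the transcript from a reference instead. The divergences between $\mu$ and $\mu'$ are the expected divergences between $P$ and that reference.

Under $Q^u$, the output is independent of $(\mathcal P_u,\mathcal D_u)$. Hence $\Phi_\Pi-\Phi_u$ and $\Phi_u-\hat\Phi_u$, evaluated at the output, are centered with proxies $H^2$ and $B^2/(4n)$. Under $Q^{uv}$, the sample $z_{u,v}$ has law $\mathcal P_u$ given everything else. Hence $\Phi_u(\theta)-\phi(\theta;z_{u,v})$ is centered with proxy $B^2/4$. Apply the two inequalities and average. ∎

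## B Proof of Theorem 1

Write $\mathrm{LC}(\pi_0,\pi_1)=\int(\pi_1-\pi_0)^2/(\pi_1+\pi_0)$ for densities $\pi_0,\pi_1$. We use the standard inequalities
$$\tfrac12\mathrm{LC}(\pi_0,\pi_1)\le\|\sqrt{\pi_1}-\sqrt{\pi_0}\|_2^2\le\mathrm{KL}(\pi_1\|\pi_0)\le\chi^2(\pi_1\|\pi_0).\tag{3}$$
Let $\iota$ be Bernoulli with mean $p\le1/2$. Let $V$ have density $\pi_j$ given $\iota=j$, and marginal density $\pi$. Then
$$I(V;\iota)\ge p\|\sqrt{\pi_1}-\sqrt\pi\|_2^2+(1-p)\|\sqrt{\pi_0}-\sqrt\pi\|_2^2\ge p(1-p)\|\sqrt{\pi_1}-\sqrt{\pi_0}\|_2^2\ge\frac p4\mathrm{LC}(\pi_0,\pi_1).\tag{4}$$

The next lemma reverses the comparison between LC and $\chi^2$, at the cost of additional Gaussian noise.

**Lemma 2.** *Let $\gamma$ be the density of $\mathcal N(0,I/2)$. Suppose that each of $\pi_0,\pi_1$ can be coupled with a law $\pi$ at distance at most $D$ almost surely. Then*
$$\int\frac{(\pi_1*\gamma-\pi_0*\gamma)^2}{\pi*\gamma}\le2e^{2D^2}\mathrm{LC}(\pi_0,\pi_1).$$

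*Proof.* Put $f=(\pi_1-\pi_0)/(\pi_1+\pi_0)$, and let $(U_j,U)$ be the coupling of $\pi_j$ with $\pi$. Then
$$(\pi_1-\pi_0)*\gamma(y)=\sum_{j=0,1}\mathbb E[f(U_j)\gamma(y-U_j)].$$
By Cauchy–Schwarz,
$$\frac{(\mathbb E[f(U_j)\gamma(y-U_j)])^2}{\mathbb E\gamma(y-U)}\le\mathbb E\Big[f(U_j)^2\frac{\gamma(y-U_j)^2}{\gamma(y-U)}\Big].$$
The last ratio integrates over $y$ to $e^{2\|U_j-U\|^2}\le e^{2D^2}$. Conclude using $(a+a')^2\le2a^2+2a'^2$ and $\sum_j\mathbb Ef(U_j)^2=\mathrm{LC}(\pi_0,\pi_1)$. ∎

We use the following facts from Joag-Dev & Proschan (1983). The membership indicators of a uniform subset of fixed size are negatively associated (NA). Independent NA families are jointly NA, and increasing functions of disjoint groups of NA variables are NA. For NA variables, $\mathbb E\prod f_v(\iota_v)\le\prod\mathbb Ef_v(\iota_v)$ whenever the $f_v\ge0$ are all nondecreasing or all nonincreasing.

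The following is an analogue of the entropy inequality for permutations of Carlen et al. (2006).

**Lemma 3.** *If the binary variables $\iota=(\iota_v)$ are NA, then $\sum_vI(V;\iota_v)\le2I(V;\iota)$ for every $V$.*

*Proof.* Fix $V=y$ and put $f_v(j)=\Pr(\iota_v=j\mid y)/\Pr(\iota_v=j)$. Each $f_v$ is monotone and has prior mean one. Separate the nondecreasing functions from the others. Cauchy–Schwarz and negative association then give $\mathbb E\prod_vf_v(\iota_v)^{1/2}\le1$ under the prior. Donsker–Varadhan yields
$$\mathrm{KL}(P_{\iota\mid y}\|P_\iota)\ge\tfrac12\sum_v\mathrm{KL}(P_{\iota_v\mid y}\|P_{\iota_v}).$$
Average over $y$. ∎

**The information budget.** Fix the data and the history before round $t$, and write $S=S_t$. Put $X_i=\bar\Delta_i^t/(\sigma C)$, so that $\|X_i\|\le1/\sigma$. Releasing the next model is equivalent to releasing
$$Y=V+Z_2,\qquad V=\sum_{i\in S}X_i+Z_1,$$
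where $Z_1,Z_2$ are independent with density $\gamma$.

Let $\omega_u$ be the local randomness of client $u$, and let $\omega=(\omega_u)_u$. Let $\iota_u$ indicate $u\in S$. Let $\iota_{uv}$ indicate that sample $v$ lies in one of the batches of $u$, whether or not $u$ is selected. Its mean is $p_u=1-(1-b/n_u)^\tau\le k/n$. The family $(\iota_u)_u$ and each family $(\iota_{uv})_v$ are NA. Define
$$I_u=I(V;\iota_u),\qquad I_{uv}=q\,I(V;\iota_{uv}\mid\iota_u=1).$$

Split $\Sigma_t$ into its within-client and between-client parts $\Sigma^{\rm w}$ and $\Sigma^{\rm b}$. Then
$$\operatorname{Cov}\Big(\sum_{i\in S}\bar\Delta_i^t\Big)=m\Sigma^{\rm w}+m\frac{M-m}{M-1}\Sigma^{\rm b}\preceq m\Sigma_t.$$
Gaussians maximize entropy at a given covariance, so
$$I(V;S)+I(V;\omega\mid S)\le\tfrac12\log\det\Big(I+\frac{2m\Sigma_t}{\sigma^2C^2}\Big)\le\ell_t.$$
Since $\omega_u$ is independent of $S$, we have $qI(V;\omega_u\mid\iota_u=1)\le I(V;\omega_u\mid S)$. Independence of the $\omega_u$ gives $\sum_uI(V;\omega_u\mid S)\le I(V;\omega\mid S)$. Applying Lemma 3 at each level, we obtain
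$$\sum_uI_u\le2\ell_t,\qquad\sum_{u,v}I_{uv}\le2I(V;\omega\mid S)\le2\ell_t.\tag{5}$$

Conditionally on any event concerning $\iota_u$ and $\iota_{uv}$, the variable $V$ can be generated as a sum of three parts: $Z_1$, the updates of a uniform set of $m-1$ clients other than $u$, and one further vector of norm at most $1/\sigma$. Sharing the first two parts couples any two such conditional laws within distance $2/\sigma$.

**Unseen-client error.** Let $Q^u$ condition each round on $\iota_u=0$. Let $\pi_j$ be the law of $V$ given $\iota_u=j$. The real and reference densities of $Y$ differ by $q(\pi_1-\pi_0)*\gamma$. By (3), Lemma 2 and (4), their KL divergence is at most
$$2e^{8/\sigma^2}q^2\,\mathrm{LC}(\pi_0,\pi_1)\le\tfrac12c_\sigma qI_u.$$
The KL chain rule averages these terms over the real history, whose law is the same for every $u$. We may therefore apply (5) inside the expectation, obtaining
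$$\operatorname{avg}_uK_u\le c_\sigma qJ.\tag{6}$$
Lemma 1 and Jensen's inequality give the first claim.

**Within-client error.** If $\tau b>n/2$, then $1/(2n)\le k/n^2$, and the claim follows from (6) and Lemma 1.

Otherwise $p_u\le1/2$. Let $Q^{uv}$ condition each round on $\iota_{uv}=0$, and let $\pi_j$ be the law of $V$ given $\iota_u=1$ and $\iota_{uv}=j$. The two densities of $Y$ differ by $qp_u(\pi_1-\pi_0)*\gamma$. Apply Lemma 2 with $\pi$ the law of $V$ given $\iota_{uv}=0$, and apply (4) conditionally on $\iota_u=1$. The one-round divergence is at most $\frac12c_\sigma qp_uI_{uv}$. Hence
$$\operatorname{avg}_{uv}K_{uv}\le\frac{c_\sigma qk}{Mn^2}\sum_t\mathbb E\,I(V;\omega\mid S)\le\frac{c_\sigma qkJ}{n^2}.\tag{7}$$
This case does not use $q\le1/2$. Lemma 1 completes the proof. ∎

## C Proof of Theorem 2

We stop the likelihood-ratio martingale, a classical device (Kabanov et al., 1986).

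**Lemma 4.** *Let $P,Q$ have positive transition densities $P_t,Q_t$ and a common starting point. Put $x_t=1-Q_t/P_t$, evaluated along the transcript. If $x_t=x_t'+x_t''$, with both parts determined by $\theta^0,\dots,\theta^{t+1}$, then*
$$\mathrm{TV}(P,Q)\le2\Big(\sum_t\mathbb E_Px_t'^2\Big)^{1/2}+4\sum_t\mathbb E_P|x_t''|.$$

*Proof.* Let $L_t=\prod_{j<t}(1-x_j)$, so that $\mathrm{TV}(P,Q)=\mathbb E_P(1-L_T)_+$. Let $\zeta$ be the first time that $L_t>2$, or $T$ if there is none. Then
$$(1-L_T)_+\le|1-L_\zeta|=\Big|\sum_tL_t\mathbf 1\{t<\zeta\}x_t\Big|.$$
The weights are predictable and lie in $[0,2]$. Since $x_t$ has conditional mean zero, it is the sum of the conditionally centered versions of $x_t'$ and $x_t''$. Bound the first resulting sum in $L^2$ by orthogonality, and the second in $L^1$ by the triangle inequality. ∎

Use the notation and references of Appendix B. Let $\mathrm{kl}$ denote binary relative entropy, and put
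$$\hat q=\Pr(\iota_u=1\mid Y),\qquad\hat p=\Pr(\iota_{uv}=1\mid Y,\iota_u=1),$$
$$i_u=\mathrm{kl}(\hat q\|q),\qquad i_{uv}=\hat q\,\mathrm{kl}(\hat p\|p_u).$$
By data processing, their one-round means satisfy $\mathbb Ei_u\le I_u$ and $\mathbb Ei_{uv}\le I_{uv}$. Thus (5) gives
$$\operatorname{avg}_u\sum_t\mathbb Ei_u\le2J,\qquad\operatorname{avg}_{uv}\sum_t\mathbb Ei_{uv}\le2J/n.\tag{8}$$
Taylor's theorem gives
$$(a-p)^2\le2\max\{a,p\}\,\mathrm{kl}(a\|p).\tag{9}$$
Consequently $(a-p)^2\le4p\,\mathrm{kl}(a\|p)$ if $a\le2p$, and $a\le8\,\mathrm{kl}(a\|p)$ if $a>2p$.

**Unseen-client error.** Bayes' rule gives $x_t=(\hat q-q)/(1-q)$. On $\{\hat q\le2q\}$ we have $x_t^2\le16qi_u$. Elsewhere $|x_t|\le16i_u$. Split $x_t$ accordingly in Lemma 4. By (8) and Jensen's inequality, the average TV distance is $\lesssim\sqrt{qJ}+J$.

**Within-client error.** Given $\iota_u=0$, the output $Y$ is independent of $\iota_{uv}$. Bayes' rule therefore gives
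$$x_t=\frac{\hat q(\hat p-p_u)}{1-p_u}.\tag{10}$$
We split according to three events and use $p_u\le k/n\le 1/2$.

1. If $\hat p\le2p_u$ and $\hat q\le2q$, then $x_t^2\le32qp_ui_{uv}$. Placed in $x_t'$, this part contributes $\lesssim\sqrt{kqJ}/n$ to the average TV distance.
2. If $\hat p\le2p_u$ and $\hat q>2q$, then $x_t^2\le16p_ui_{uv}\min\{1,8i_u\}$. Placed in $x_t'$, it contributes $\lesssim\sqrt{kJ}/n$. Placed in $x_t''$, it contributes $\lesssim J\sqrt k/n$, by Cauchy–Schwarz and (8). Choose the better placement.
3. If $\hat p>2p_u$, then $|x_t|\le16i_{uv}$. Placed in $x_t''$, it contributes $\lesssim J/n$.

Lemma 1 gives both claims. ∎

## D Proof of Theorem 3

**Local trajectories.** Fix the data and history, and put $g_{\rm c}=G+\varsigma/\sqrt{\tau b}$. Let $\delta_r$ be the $L^2$ distance between a client's $r$th local iterate and the $r$th gradient descent iterate on $\hat\Phi$ from the same point. The mini-batch errors are martingale differences with second moment at most $\varsigma^2/b$. Hence $\delta_0=0$ and
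$$\delta_r\le\eta_t\beta\sum_{j<r}\delta_j+\eta_t\tau g_{\rm c}\qquad(r\le\tau).$$
Induction gives $\delta_\tau\le\lambda_tg_{\rm c}$. The same comparison with gradient descent on $\hat\Phi_i$ holds with $G=0$. Put $a_t=\min\{1,\lambda_tg_{\rm c}/C\}$. Since clipping is nonexpansive,
$$\operatorname{tr}\Sigma_t\le C^2a_t^2,\qquad\mathbb E\|\bar\Delta_i^t-\bar\Delta_j^t\|^2\le4C^2a_t^2,\qquad\operatorname{tr}\operatorname{Cov}\bar\Delta_i^t\le\frac{\lambda_t^2\varsigma^2}{\tau b}.\tag{11}$$

**Unseen-client error.** Condition on the schedule $(S_t)$, which is independent of the data. As a reference, replace the update of $u$ by an independent draw of the update of a fixed other client. Convexity of KL and (11) give $K_u\le2\sigma^{-2}\sum_t\mathbf 1\{u\in S_t\}a_t^2$. Moreover,
$$\mathbb E\Big(\sum_t\mathbf 1\{u\in S_t\}a_t^2\Big)^{1/2}\le\min\{\sqrt q\|a\|_2,\ q\|a\|_1\},\qquad\|a\|_j\le A_j(g_{\rm c}).$$
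Lemma 1, applied conditionally, proves the second and third entries of $\Psi$. It also gives
$$|\mathrm{Gen_s}|\le\frac B{\sigma\sqrt n}\min\{\sqrt{qT},\,qT\}.\tag{12}$$
For $q\le1/2$, the first entry follows from Theorem 1 and $J\le q\|a\|_2^2/\sigma^2$. For $q>1/2$, it exceeds the second entry.

**Within-client error, branch $T^{1/j}$.** The second entry follows from (12). The first follows from Theorem 1 and (1), unless $q>1/2$ and $\tau b>n/2$, in which case it exceeds the second.

If $\tau b>n/2$, the third entry also follows from (12). Otherwise note that $\mathbb E[\hat q\max\{\hat p,p_u\}]\le2qp_u$. By (9), (10) and Cauchy–Schwarz, $\mathbb E|x_t|\le4\sqrt{qp_uI_{uv}}$ in each round. By (1) and (5), the average over $u,v$ is $\lesssim q\sqrt k/(\sigma n)$. Apply Lemma 4 with $x_t'=0$, and then Lemma 1.

**Within-client error, remaining branch.** As a reference, replace $\phi(\cdot;z_{u,v})$ by the average of the other losses of client $u$. This average is $\beta$-smooth. Run both local procedures with the same batches $\mathcal B_r$, and let $\bar\Delta'$ be the modified clipped update. Writing $\vartheta_r$ for the unmodified iterates, smoothness gives
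$$\|\bar\Delta_u^t-\bar\Delta'\|\le\frac{\lambda_t}{\tau b}\sum_{r<\tau}\mathbf 1\{v\in\mathcal B_r\}g_r,\qquad g_r=\frac{n_u}{n_u-1}\|\nabla\phi(\vartheta_r;z_{u,v})-\nabla\hat\Phi_u(\vartheta_r)\|.$$
Take $v$ uniform. Then $\mathbb Eg_r^2\le4\varsigma^2$. Given $v$ and the earlier batches, $g_r$ is fixed and the indicator has mean $b/n_u$. Splitting the indicator into its mean and a martingale difference gives
$$\mathbb E\|\bar\Delta_u^t-\bar\Delta'\|\le\frac{2\lambda_t\varsigma}n,\qquad\big(\mathbb E\|\bar\Delta_u^t-\bar\Delta'\|^2\big)^{1/2}\le2\lambda_t\varsigma\Big(\frac1n+\frac1{\sqrt{n\tau b}}\Big)\le\frac{4\lambda_t\varsigma}{\sqrt{nk}}.\tag{13}$$
Put $X'=\bar\Delta'/(\sigma C)$. By convexity, the one-round KL and TV divergences are at most $\frac q2\mathbb E\|X_u-X'\|^2$ and $q\mathbb E\|X_u-X'\|$. Sum them using the chain rule and Lemma 4, respectively. Lemma 1 and (13) give the second and third entries.

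The first entry equals $B\sqrt{c_\sigma}\,q\varsigma\|\lambda\|_2/(\sigma Cn)$. If $\tau b\le n/2$, the Gaussian entropy bound and (11) give $I(V;\omega\mid S)\le m\lambda_t^2\varsigma^2/(k\sigma^2C^2)$. Substitute this into the first inequality of (7).

If $\tau b>n/2$, keep the modified-loss reference. Let $\pi_1,\pi_0$ be the real and modified laws of $V$ given $\iota_u=1$. By (3) and convexity, $\mathrm{LC}(\pi_0,\pi_1)\le2\mathbb E\|X_u-X'\|^2$. Apply Lemma 2, with $\pi$ the unconditional modified law and the coupling of Appendix B. The one-round KL divergence is at most $c_\sigma q^2\mathbb E\|X_u-X'\|^2$. Now use (13) and $k\ge n/2$. In both cases Lemma 1 finishes the proof. ∎

## E Proofs of the Lower Bounds

The constructions use correlation scores, as in tracing attacks (Dwork et al., 2015). The statements for $\mathrm{Gen_c}$ follow from those for $\mathrm{Gen_s}$ by making each $\mathcal P_i$ a point mass at a random $z_i$. The run is then the run with $n=b=1$, and the computations below remain valid for those values.

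For a variable $U\ge0$, the inequality $\min\{1,U\}\ge U/(1+U)$ and Cauchy–Schwarz give
$$\mathbb E\min\{1,U\}\ge\frac{(\mathbb EU)^2}{\mathbb EU+\mathbb EU^2}.\tag{14}$$
Put $s=\sigma C\sqrt T/m$ and $p=1-(1-b/n)^\tau\ge k/(2n)$.

The *linear run* is DP-FedAvg with each sample gradient equal to $-gz$. The next lemma realizes it with a bounded loss, in the spirit of Alberti (1991).

**Lemma 5.** *Let the data space be a finite subset of $\mathbb R^d$, and let $F:\mathbb R\to[0,B/2]$ be Lipschitz. For every $\varepsilon>0$, there is a smooth $f:\mathbb R\to[0,B]$ with bounded first and second derivatives and $|f-F|\le\varepsilon$, with the following property. On every dataset, DP-FedAvg with loss $f(\langle\theta,z\rangle)$ agrees with the linear run with probability at least $1-\varepsilon$.*

*Proof.* Consider the variables $\langle\vartheta,z\rangle$, over all datasets, data points $z$ and local iterates $\vartheta$ of the linear run. There are finitely many, so they have countably many atoms. Choose a grid of small mesh $\delta$ avoiding these atoms. On each cell $[y_0,y_0+\delta)$, set $f_0(y)=F(y_0)+g(y_0+\delta-y)$. Let $f$ be its mollification at width $\delta'<\delta$.

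The range and approximation claims hold for small $\delta$. The derivatives are bounded because $f_0$ is bounded. Finally, $f'=-g$ at distance more than $\delta'$ from the grid, and all the variables lie in that set with probability tending to one as $\delta'\to0$. ∎

**Weights.** Let the samples be uniform on $\{\pm e_1,\dots,\pm e_d\}$, and suppose that $\alpha=\eta\tau g\le C\sqrt{k/8}$. Index the $N=Mn$ samples by $a=(i,v)$. Let $\Omega$ collect all client and batch selections, and let $\nu_{t,a}$ count the round-$t$ batches containing $a$. Define
$$w_{t,a}=\frac{\eta g}{mb}\mathbf 1\{i\in S_t\}\nu_{t,a},\qquad w_a=\sum_tw_{t,a},\qquad E_{t,i}=\Big(\frac{\eta g}b\Big)^2\sum_v\nu_{t,(i,v)}^2.$$
Each selected client has total weight $\alpha/m$ per round, so $\sum_aw_a=W:=T\alpha$. Since $\nu_{t,a}\sim\mathrm{Bin}(\tau,b/n)$,
$$\mathbb EE_{t,i}\le\alpha^2\Big(\frac1{\tau b}+\frac1n\Big)\le\frac{2\alpha^2}k\le\frac{C^2}4.$$
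Let $N_*=\min\{N,mkT\}$. Independence across rounds gives
$$\sum_{t,a}\mathbb Ew_{t,a}^2\le\frac{2W^2}{mkT},\qquad\mathbb E\|w\|^2\le\frac{W^2}N+\frac{2W^2}{mkT}\le\frac{3W^2}{N_*}.\tag{15}$$
For $\sigma\ge1$ we also have
$$\frac W{Ns}=\frac{q\sqrt T\alpha}{\sigma Cn},\qquad\frac{N_*}N\ge\min\Big\{1,\frac W{Ns}\Big\}.\tag{16}$$

**Proof of Theorem 4(i).** Use the linear run with $\alpha=C\sqrt{k/8}$. Let $y_a=\langle\theta^T,z_a\rangle$. Let $y_a'$ be the inner product of $z_a$ with the output obtained after replacing $z_a$ by $-z_a$, using the same selections and noise. Given $\Omega$, the variables $y_a'$ and $-y_a$ have the same law.

Projection onto a ball is monotone and nonexpansive. Round $t$ therefore contributes an amount in $[0,2w_{t,a}]$ to $y_a-y_a'$. It contributes exactly $2w_{t,a}$ unless one of the two updates is clipped. Since $\mathbb E[\|\Delta_i^t\|^2\mid\Omega]=E_{t,i}$, that event has conditional probability at most $2E_{t,i}/C^2$. Summing first within each client gives
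$$0\le y_a-y_a'\le2w_a,\qquad\sum_a\mathbb E(y_a-y_a')\ge W.\tag{17}$$

Next condition on $\Omega$, the axes of all samples, and the signs of the samples off the axis of $z_a$. The corresponding coordinate of $\theta^T$ is $\mathcal N(0,s^2)$ noise plus an odd function of the remaining signs. Flipping the sign of sample $a'$ changes this function by at most $2w_{a'}$. Apply the Efron–Stein inequality and average over the axes:
$$\mathbb E[y_a^2\mid\Omega]\le w_a^2+\|w\|^2/d+s^2.\tag{18}$$

Let $h$ be truncation to $[-\rho,\rho]$. Then
$$h(y_a)-h(y_a')\ge y_a-y_a'-2w_a\mathbf 1\{\max(|y_a|,|y_a'|)>\rho\}.$$
By symmetry, (17), (18) and Markov's inequality,
$$\sum_a\mathbb Eh(y_a)\ge\frac W2-\frac2\rho\,\mathbb E\Big[\|w\|^2+\frac{W\|w\|}{\sqrt d}+Ws\Big].$$
By (15), this is at least $W/4$ for
$$\rho=8\Big(\frac{3W}{N_*}+W\sqrt{\frac3{N_*d}}+s\Big).$$
Take $F=\frac B4(1-h/\rho)$. The population mean of $F(\langle\theta,z\rangle)$ is $B/4$ for every $\theta$. The gap measured by $F$ is therefore at least
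$$\frac{BW}{16N\rho}\gtrsim B\min\Big\{\frac{N_*}N,\ \frac{\sqrt{N_*d}}N,\ \frac W{Ns}\Big\}.$$
Conclude with (16) and Lemma 5 for small $\varepsilon$. ∎

**Proof of Theorem 4(ii).** Let $h$ be odd, with derivative $1$ on $[0,4s]$, decreasing linearly to $0$ at $12s$, and zero afterwards. The loss $g(8s-h(\langle\theta,z\rangle))$ takes values in $[0,B]$ for $B=16gs$. It is $g$-Lipschitz and $\beta$-smooth, and its population risk is $8gs$. As $d\to\infty$, the samples lie on distinct axes with probability tending to one. We condition on this event.

Write $\langle\theta^t,z_a\rangle=\Xi_t+D_t$, where $\Xi_t$ is the accumulated noise. Since $0\le h'\le1$, the drift $D_t$ is nondecreasing and $\|\Delta_i^t\|^2\le E_{t,i}$. One local run increases this coordinate by at most $\alpha\le g/\beta\le s$. Put $w_a'=\sum_tw_{t,a}\mathbf 1\{E_{t,i}\le C^2\}$.

The event $\max_t|\Xi_t|\le2s$ is independent of $\Omega$ and has probability at least $3/4$, by Kolmogorov's inequality. On this event, either $D_T\ge s$, or all local iterates have this coordinate in $[-2s,4s]$ and $D_T\ge w_a'$. Since $h$ is nondecreasing and $\mathbb Eh(\Xi_T)=0$,
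$$\mathbb Eh(\Xi_T+D_T)\ge\tfrac34\mathbb E\min\{s,w_a'\}.$$
Symmetry among samples, Markov's inequality and (15) give $\mathbb Ew_a'\ge3W/(4N)$ and $\mathbb Ew_a'^2\le3W^2/(NN_*)$. By (14), the gap is $\gtrsim gs\min\{W/(Ns),N_*/N\}$. Apply (16). ∎

**Proof of Theorem 4(iii).** Give each sample $T$ independent components $z^t$, uniform on $\{\pm e_1,\dots,\pm e_d\}$. Use $z^t$ in round $t$ of the linear run of part (i). Output the transcript, and use the score $y_a=\sum_t\langle\theta^{t+1}-\theta^t,z_a^t\rangle$.

Negating all components of $z_a$ gives (17) again. Given $\Omega$, the summands of $y_a$ are independent with means in $[0,w_{t,a}]$. Applying (18) to each round gives
$$\mathbb E[|y_a|\mid\Omega]\le2w_a+\Big(\frac1d\sum_{t,a'}w_{t,a'}^2\Big)^{1/2}+s.$$
Repeat part (i) with $\rho=8\big(6W/N_*+W\sqrt{2/(mkTd)}+s\big)$, using $F$ of the score as the loss. The gap is $\gtrsim B\min\{N_*/N,\ \sqrt{mkTd}/N,\ W/(Ns)\}$. Apply (16). ∎

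**Proof of Theorem 4(iv).** We give one protocol for each term, in the normalized variables $X_i$ and $Y_t$ of Appendix B. Names and labels are drawn from sets large enough that collisions affect the gap by an arbitrarily small amount.

*Identified clients.* Each client has a random name $c$, and its samples are uniform on $\{\pm e_{c,j}:j\ge1\}$, with $j$ in the finite label set. It sends
$$X=\frac1{\sigma\sqrt2}\Big(e_{c,0}+k^{-1/2}\sum z\Big),$$
where the sum is over the at most $k$ distinct samples it read. Thus $\|X\|\le1/\sigma$. Let $\mathcal T_c$ be the set of rounds with $\langle Y_t,e_{c,0}\rangle>1/(\sigma\sqrt8)$. The loss at a point $z$ with name $c$ is
$$\frac B2\Big(1-\operatorname{sign}\sum_{t\in\mathcal T_c}\langle Y_t,z\rangle\Big).$$
Its population mean is $B/2$.

With probability at least $1-2Te^{-1/(16\sigma^2)}\ge1/2$, all noises on $e_{c,0}$ have magnitude below $1/(\sigma\sqrt8)$. This event is independent of all other randomness, and on it $\mathcal T_c$ is exactly the set of participation rounds. Off this event, the expected sign at a training sample is still nonnegative.

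Let $K\sim\mathrm{Bin}(T,q)$ count the client's participations. Given $K$, let $U\sim\mathrm{Bin}(K,p)$ count those in which a given sample is read. The gap is $\gtrsim B\,\mathbb E\min\{1,U/(\sigma\sqrt{kK})\}$, with the ratio taken as zero if $K=0$. Given $K\ge1$, the ratio has mean $\mu=p\sqrt K/(\sigma\sqrt k)$ and second moment at most $\mu^2+\mu$, because $\sigma^2k\ge1$. Paley–Zygmund gives $\Pr(K\ge qT/2)\ge1/8$. By (14), the gap is $\gtrsim B\min\{1,\sqrt{kJ_0}/n\}$.

*Identified samples.* Let the samples be uniform basis vectors. Put $a_0=\sqrt{8\log(4T)}$ and $j=\lfloor(\sigma a_0)^{-2}\rfloor\in[1,k]$. A client that has read $k'$ distinct samples chooses $\min\{j,k'\}$ of them uniformly and sends $a_0$ times their sum. The loss is $B\mathbf 1\{\max_t\langle Y_t,z\rangle\le a_0/2\}$.

Since $\min\{j,k'\}\ge jk'/k$, a given sample is sent in each round with probability at least $qj/(2n)$, independently across rounds. The coordinate of a fresh sample contains only noise. Couple this noise with the noise on a training coordinate. The training loss is then never larger than the fresh loss. It is smaller by $B$ if the sample is ever sent and all $T$ noises have magnitude below $a_0/2$. The latter event has probability at least $1/2$. The gap is therefore $\gtrsim B\min\{1,qTj/n\}$.

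Taking the better of the two protocols proves the claim. ∎

**Proof of Corollary 2.** The lower bounds are Theorem 4(i). Both errors are at most $B$. Theorem 1 and (1) give the second entry of $R$ without a logarithm. They also give
$$|\mathrm{Gen_s}|\lesssim\frac{B\sqrt{mkTd\log(1+m)}}{Mn},$$
and the same bound for $\mathrm{Gen_c}$ with $n=k=1$.

For the remaining case, write $\theta^T=U+\xi^{T-1}$. Then $\mathbb E\|U\|^2\le2T^2C^2+2Td\sigma^2C^2/m^2$. By the Gaussian entropy bound, the information in $\theta^T$ about the client distributions and data is $\lesssim d\log(2mT)$. For fixed $\theta$, the two gaps have variance proxies $B^2/(4M)$ and $B^2/(4Mn)$. Applying (2) with the product of the marginals gives
$$|\mathrm{Gen_c}|\lesssim B\sqrt{\frac{d\log(2mT)}M},\qquad|\mathrm{Gen_s}|\lesssim B\sqrt{\frac{d\log(2mT)}{Mn}}.$$
This proves the upper bounds. If $d\ge Mn$, the third entry of $R$ is at least $N_*/N$, which is at least the minimum of the first two entries. No logarithm is then needed. ∎

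**Proof of Proposition 1.** Take data in $\{0,1\}$ and the linear run with $g=bC/\eta$. On the all-zero dataset, $\theta^T/s$ is standard normal. Replacing one sample by $1$ adds an independent shift $U/(\sigma\sqrt T)$ with $U\sim\mathrm{Bin}(T,qp)$. Replacing all samples of one client by $1$ does the same with $U\sim\mathrm{Bin}(T,q)$.

Let $F(y)=\frac B2\Pr(\mathcal N(0,1)>y/s)$. At the test point $z=1$, the expected value of $F$ changes by $\gtrsim B\,\mathbb E\min\{1,U/(\sigma\sqrt T)\}$. If $\mu$ is the mean of the shift, its second moment is at most $\mu^2+\mu$. By (14), the change is $\gtrsim B\min\{1,\mu\}$. The two values of $\mu$ are $qp\sqrt T/\sigma$ and $q\sqrt T/\sigma$. Lemma 5 transfers both bounds to a smooth bounded loss. ∎
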